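# Kreĭn Decompositions of Hyper-GP Kernels: An Exact Almost-Everywhere Criterion and a Dichotomy for Stationary Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel drawn from a Gaussian process over kernels (Hyper-GP) is usually indefinite. Much of the theory of learning with indefinite kernels assumes that the kernel is a Kreĭn kernel, *i.e.*, a difference of two positive definite kernels. We determine when Hyper-GP draws have this property. For continuous draws on a compact metric space and a fixed data distribution, the probability of being Kreĭn on a set of full data measure is zero or one. We give a necessary and sufficient series condition on the hyperkernel, and a counterpart for entire Hyper-RKHSs. For symmetrised stationary fields with continuous paths on a cube, an explicit spectral test decides between two extremes. Either almost every draw is a difference of continuous positive definite kernels, or almost no draw is Kreĭn on any set of positive volume. The main tool is a noncommutative Khintchine inequality that survives the deletion of rows and columns chosen after seeing the matrix, provided each is deleted with small probability.

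## 1 Introduction

Kernel Functional Optimisation (KFO) (Anjanapura Venkatesh et al., 2021) searches for a kernel among linear combinations of draws from a Hyper-GP. The covariance of this process is a hyperkernel (Ong et al., 2005). The candidates are indefinite, so their Gram matrices are repaired before use, for example by clipping the spectrum (Chen et al., 2009, Schleif and Tino, 2015). The function space theory of indefinite kernels (Ong et al., 2004) requires a decomposition $K=K_+-K_-$ into positive definite kernels. Such a decomposition always exists on a finite grid, but it can fail on a continuum (Alpay, 1991). It is therefore natural to ask which hyperkernels generate Kreĭn kernels, and whether the repairs remain under control as the data set grows.

Liu et al. (2021a) and Da Costa et al. (2023) give decomposition criteria for deterministic invariant kernels. Up to null sets, Kreĭn kernels are the symmetric local Schur multipliers of Shulman et al. (2011). For Gaussian processes, Driscoll (1973) and Lukić and Beder (2001) settle whether paths lie in a given RKHS. The closest result is that of Lust-Piquard and Pisier (1991), surveyed in Pisier (2011), which characterises Gaussian operators of trace class. It yields a sufficient condition for our problem. Necessity is the difficulty: $K_\pm$ may be unbounded, and the places where they are large may depend on the draw. To our knowledge, no necessary and sufficient condition was available.

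Our contributions are as follows.

- We show that deleting rows and columns of a centred symmetric Gaussian operator, each with probability at most $10^{-3}$, reduces its expected trace norm by a factor of at most 6. The deletions may depend on the operator (Proposition 1).
- For continuous draws on a compact metric space, we characterise the hyperkernels whose draws are Kreĭn on a set of full data measure (Theorem 1).
- For a continuous hyperkernel on such a space, all members of the Hyper-RKHS have this property exactly when a single change of density makes them all trace class (Theorem 2).
- For symmetrised stationary fields with continuous paths on a cube, we give an explicit test, and show that passing it yields a continuous decomposition on the whole cube (Theorem 3).

## 2 Background

**Notations** $\mathcal X$ is a compact metric space and $\mu$ is a Borel probability measure on it. A kernel $K$ is a continuous symmetric real function on $\mathcal X\times\mathcal X$. We write $T_K^\mu$ for its integral operator on $L_2(\mu)$. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Hilbert–Schmidt and operator norms, and $1_A$ is multiplication by the indicator of $A$. Positive definite (PD) means that all Gram matrices are positive semi-definite.

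### 2.1 Hyper-RKHS and Hyper-GP

A hyperkernel $\kappa$ is here any continuous covariance function on $\mathcal X\times\mathcal X$ that is symmetric within each pair. Its RKHS is the Hyper-RKHS $\mathcal H_\kappa$, and $\mathcal{GP}(0,\kappa)$ is the Hyper-GP. Ong et al. (2005) additionally require each section of $\kappa$ to be PD. We allow this condition but do not need it.

### 2.2 Kreĭn Kernels and Gram Matrix Repairs

A kernel $K$ is *Kreĭn on* $A\subseteq\mathcal X$ if $K=K_+-K_-$ on $A\times A$ for some PD functions $K_\pm$. No regularity is imposed on $K_\pm$. It is *$\mu$-Kreĭn* if it is Kreĭn on a set of full $\mu$-measure. We put

$$\|K\|_A=\inf\Big\{\sup_{x\in A}\big(K_+(x,x)+K_-(x,x)\big)\;:\;K=K_+-K_-\text{ on }A\times A\Big\}.$$

Any representation

$$K(x,y)=\langle a(x),b(y)\rangle+\langle b(x),a(y)\rangle\tag{1}$$

in a real Hilbert space gives a decomposition, namely $K_\pm(x,y)=\frac12\langle (a\pm b)(x),(a\pm b)(y)\rangle$.

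A *repair* of a symmetric matrix $\mathbf K$ is a matrix $\mathbf P$ with $\mathbf P\succeq0$ and $\mathbf P\succeq\mathbf K$. Spectrum clipping, flipping and shifting all produce repairs. The diagonal of $\mathbf P$ holds the prior variances of the repaired model. Below, $\mathbf K_n$ is the Gram matrix of $K$ at the first $n$ points of an i.i.d. sequence from $\mu$, independent of $K$.

## 3 Theoretical Analysis

All proofs are given in the Appendix.

### 3.1 A Khintchine Inequality with Adaptive Deletions

Let $T$ be a centred Gaussian element of the self-adjoint Hilbert–Schmidt operators on a separable real space $L_2(\lambda)$, where $\lambda$ is a finite measure. Define

$$I(T)=\inf\sum_{i,j}\frac{2\,\mathbb E\langle e_i,Te_j\rangle^2}{\rho_i+\rho_j},\tag{2}$$

where the infimum is over orthonormal bases $(e_i)$ and weights $\rho_i>0$ with $\sum_i\rho_i\le1$.

**Proposition 1:** *Let $A$ be a jointly measurable random set, with arbitrary dependence on $T$, such that $\mathbb P(x\notin A)\le10^{-3}$ for $\lambda$-almost every $x$. Then*

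$$\mathbb E\|T\|_1\;\le\;I(T)^{1/2}\;\le\;6\,\mathbb E\|1_AT1_A\|_1.$$

Without deletions, this is the inequality of Lust-Piquard and Pisier (1991), up to constants. Pisier and Ricard (2017) extend that inequality in a different direction, to exponents below one. Proposition 1 implies that suitably reweighted clipping competes with every repair.

**Corollary 1:** *Let $\mathbf K$ be a centred symmetric Gaussian $n\times n$ matrix and $\mathbf P$ any measurable repair. Let $\mathbf V=\mathrm{diag}(v_i)$ be positive and deterministic, with $\mathbb P(2\mathbf P_{ii}-\mathbf K_{ii}>v_i)\le10^{-3}$ for each $i$. Then the repair $\widehat{\mathbf P}=\mathbf V^{1/2}(\mathbf V^{-1/2}\mathbf K\mathbf V^{-1/2})_+\mathbf V^{1/2}$ satisfies $\frac1n\sum_i\mathbb E\widehat{\mathbf P}_{ii}/v_i\le3$.*

### 3.2 General Hyperkernels

**Theorem 1:** *Let $K\sim\mathcal{GP}(0,\kappa)$ have continuous draws. The following are equivalent.*

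*(a) $K$ is $\mu$-Kreĭn with positive probability.*

*(b) There is a deterministic probability measure $\tilde\mu$, equivalent to $\mu$, with $\mathbb E\|T_K^{\tilde\mu}\|_1<\infty$.*

*(c) There are such a measure $\tilde\mu$, an orthonormal basis $(e_i)$ of $L_2(\tilde\mu)$ and summable weights $\rho_i>0$ with*

$$\sum_{i,j}\frac{1}{\rho_i+\rho_j}\int\kappa\big((x,y),(x',y')\big)\,e_i(x)e_j(y)e_i(x')e_j(y')\,d\tilde\mu^{\otimes4}<\infty.$$

*(d) Almost surely, Eq. (1) holds for almost every $(x,y)$, where $b\in L_2(\tilde\mu;\ell_2)$ is deterministic and $a$ is a centred Gaussian element of $L_2(\tilde\mu;\ell_2)$, for some $\tilde\mu$ equivalent to $\mu$.*

*(e) $K$ is $\mu$-Kreĭn almost surely.*

*If these conditions hold, then almost surely there are repairs of $\mathbf K_n$ whose diagonals have tight empirical distributions. If they fail, then almost surely there is $\eta>0$ with the following property: for every $M$ and all large $n$, every repair of $\mathbf K_n$ has more than $\eta n$ diagonal entries above $M$.*

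Condition (d) says that $K(x,y)=F_x(y)+F_y(x)$, where the Gaussian functions $F_x=\langle a(x),b(\cdot)\rangle$ all lie in one fixed RKHS. Up to null sets, this is the only way in which a Gaussian kernel can be Kreĭn.

**Note:** The change of density cannot be omitted. Take $\mathcal X=[0,1]\cup\{2\}\cup\{p_j\}_{j\ge1}$ with $p_j=2+1/j$. Let $\mu$ be proportional to Lebesgue measure plus $\sum_j j^{-3/2}\delta_{p_j}$. Let $K_0(x,p_j)=K_0(p_j,x)=j^{-1/4}\cos(\pi jx)$ for $x\in[0,1]$, and let $K_0$ vanish elsewhere. Then Eq. (1) holds with $a=(2^{-j}1_{[0,1]}\cos(\pi j\,\cdot))_j$ and $b=(2^jj^{-1/4}1_{\{p_j\}})_j$. However, the singular values of $T^\mu_{K_0}$ are of order $1/j$. Hence $K=gK_0$, with $g$ standard normal, is Kreĭn but not trace class.

### 3.3 Entire Hyper-RKHSs

Regression in a Hyper-RKHS also produces indefinite kernels (Liu et al., 2021b). The next result covers this model class. It is an analogue of the factorisation theorems of Nikishin (1970) and Maurey (1974).

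**Theorem 2:** *Every $K\in\mathcal H_\kappa$ is $\mu$-Kreĭn if and only if there are a probability measure $\tilde\mu$ equivalent to $\mu$ and a constant $C$ with $\|T_K^{\tilde\mu}\|_1\le C\|K\|_{\mathcal H_\kappa}$ for all $K\in\mathcal H_\kappa$.*

### 3.4 Stationary Fields

Let $\mathcal X=[0,1]^d$. Let $G$ be a real centred stationary Gaussian field on $\mathbb R^d\times\mathbb R^d$ with continuous paths and covariance $\int e^{2\pi i\omega\cdot(u-u')}\,dS(\omega)$. Put

$$K(x,y)=G(x,y)+G(y,x).$$

For $j,k\in\mathbb Z^d$, write $Q_j=j+[-\frac12,\frac12)^d$ and $S_{jk}=S(Q_j\times Q_k)$. Consider the test

$$\sum_{j,k}\frac{S_{jk}}{\rho_j+\rho_k}<\infty\quad\text{for some summable weights }\rho_j>0.\tag{3}$$

**Theorem 3:** *In this setting the following dichotomy holds.*

*(i) If Eq. (3) holds, then almost surely $K$ is a difference of two continuous PD kernels on all of $\mathcal X$.*

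*(ii) If Eq. (3) fails, then almost surely $K$ is not Kreĭn on any set of positive outer Lebesgue measure. If moreover $\mu$ is absolutely continuous, then almost surely, for every $M$ and all repairs of $\mathbf K_n$, the fraction of diagonal entries at most $M$ tends to zero.*

In particular, for these fields, a draw that is trace class for Lebesgue measure is almost surely a difference of continuous PD kernels. The Note above shows that trace class and the Kreĭn property need not coincide in general.

## 4 Examples

**Matérn fields** Let $G$ be isotropic Matérn on $\mathbb R^{2d}$ with smoothness $\nu$, so that $S_{jk}\asymp(1+|j|+|k|)^{-2\nu-2d}$. Then Eq. (3) holds exactly when $\nu>d/2$.

Now let $G$ have covariance $k(x,x')k(y,y')$, with $k$ Matérn of smoothness $\nu$ on $\mathbb R^d$. Then $S_{jk}\asymp((1+|j|)(1+|k|))^{-2\nu-d}$, and Eq. (3) holds exactly when $\nu>d/4$.

For sufficiency in both cases, take $\rho_j=(1+|j|)^{-d-\delta}$ with $\delta>0$ small. For necessity, consider the dyadic shell $|j|\asymp2^l$. It has $N_l\asymp2^{ld}$ points, and $S_{jk}$ is comparable to a single value $s_l$ on pairs from it. If the shell has total weight $R_l$, the Cauchy–Schwarz inequality shows that these pairs contribute at least a constant times $s_lN_l^3/R_l$. A second application gives $\sum_l(s_lN_l^3)^{1/2}<\infty$. The summand has order $2^{l(d/2-\nu)}$ in the first case and $2^{l(d/2-2\nu)}$ in the second.

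**PD sections do not suffice** In the product example, normalise $k(x,x)=1$. Each section of the hyperkernel of $K$ has the form $2(f\otimes f'+f'\otimes f)$, with $f,f'$ unit vectors of the RKHS of $k$. It therefore dominates $-4k$. Adding $Ck(x,y)k(x',y')$, with $C\min k\ge4$, makes every section PD and changes a draw only by a multiple of $k$. For $\nu=3/2$ and $d\ge6$, we obtain a hyperkernel in the sense of Ong et al. (2005) whose draws are almost surely not Kreĭn on any set of positive volume.

**The Matérn harmonic hyperkernel** The hyperkernel used in KFO is on the safe side for an elementary reason. For $0<\lambda_h<1$, its draws are $\sum_n\sqrt{(1-\lambda_h)\lambda_h^n}\,g_nk^n$ with independent standard normal $g_n$. The coefficients are absolutely summable and each $k^n$ is PD. These draws depend only on $\|x-y\|$, so the question arises once KFO is given a more expressive prior.

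## 5 Conclusion

We have characterised when continuous Gaussian kernels on a compact space are Kreĭn almost everywhere, and shown that the same condition governs the variances of all Gram matrix repairs. For symmetrised stationary fields the condition is explicit and gives continuous decompositions. For other hyperkernels, the criterion involves a search over a density, a basis and weights, and we do not characterise bounded or everywhere-defined decompositions. Our results concern exact draws, rather than expansions on a fixed grid.

## A Appendix

### A.1 Preliminary Results

We use four published results.

- **Zero–one laws** (Bogachev, 1998, Section 2.5). For a centred Gaussian measure on a separable Banach space, every Borel linear subspace has measure zero or one. So does every Borel set invariant under all Cameron–Martin translations.
- **Selection** (Kuratowski and Ryll-Nardzewski, 1965). A multifunction from a Polish space to a compact metric space, with closed graph and nonempty values, has a Borel selector.
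- **Minimax** (Fan, 1953). If $f(\pi,Q)$ is affine in $\pi$ on a convex set, and continuous and concave in $Q$ on a compact convex set, then $\inf_\pi\max_Qf=\max_Q\inf_\pi f$.
- **Entropy** (Fernique, 1975). For a stationary Gaussian process on $\mathbb R^d$ with continuous paths, there are radii with $\sum_n2^{n/2}\varepsilon_n<\infty$ such that $[0,1]^d$ is covered by $2^{2^n}$ balls of radius $\varepsilon_n$ in the canonical metric, centred in the cube.

**Lemma 1:** *(i) We have $\|K\|_{\bar A}=\|K\|_A$. On closed sets with the Hausdorff metric, $(K,A)\mapsto\|K\|_A$ is lower semicontinuous.*

*(ii) For closed $A$, $\|1_AT_K^\mu1_A\|_1\le\|K\|_A$.*

*(iii) If Eq. (1) holds $\mu\otimes\mu$-almost everywhere with measurable $a,b:\mathcal X\to\ell_2$, then $K$ is $\mu$-Kreĭn. This applies whenever $T_K^\mu$ is trace class.*

**Proof:** (i) PD functions with a given bound on the diagonal form a compact set under pointwise convergence. Hence $\|K\|_A$ is the supremum of its values over finite tuples from $A$. Each such value is a norm of the Gram matrix, so it is continuous in $K$ and in the tuple.

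(ii) Let $\pi:A\to A$ be a measurable map onto a finite net. The kernel $K(\pi x,\pi y)$ has trace norm at most $\|K\|_A$. It converges uniformly to $K$ as the net is refined, and the trace norm is lower semicontinuous.

(iii) By Lusin's theorem, there are compact sets $C_m$ whose union has full measure, such that $a,b$ are continuous on each $C_m$ and $\mu|_{C_m}$ has full support. By continuity, Eq. (1) holds everywhere on each $C_m\times C_l$. For a trace class operator with eigenpairs $(t_i,e_i)$, take $b=(|t_i|^{1/2}e_i)_i$ and $a=(\frac12\mathrm{sign}(t_i)|t_i|^{1/2}e_i)_i$. ■

**Lemma 2:** *Let $\mu(D_m)\ge1-2^{-m}$ and $M_m\ge1$ for $m\ge1$. There are a probability measure $\tilde\mu$ equivalent to $\mu$ and a constant $C$ such that, for every kernel $K$,*

$$\|T_K^{\tilde\mu}\|_1\le C\sum_m2^{-m}M_m^{-1}\|1_{D_m}T_K^\mu1_{D_m}\|_1.$$

**Proof:** The sets $D'_m=\bigcap_{l\ge m}D_l$ increase to a set of full measure. Put $w=\sum_m2^{-m}M_m^{-1}1_{D'_m}$ and take $\tilde\mu$ proportional to $w^2\mu$. Then $T_K^{\tilde\mu}$ is unitarily equivalent to a constant multiple of $wT_K^\mu w$. Expand this product, and bound $\|1_{D'_m}T^\mu_K1_{D'_l}\|_1$ by $\|1_{D_n}T^\mu_K1_{D_n}\|_1$ with $n=\max(m,l)$. ■

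Let $\mathcal E_{\eta,M}$ be the set of kernels admitting a closed set $A$ with $\mu(A)\ge1-\eta$ and $\|K\|_A\le M$. The closed subsets of $\mathcal X$ form a compact space on which $\mu(A)$ is upper semicontinuous. By Lemma 1(i), $\mathcal E_{\eta,M}$ is closed, and $A$ can be selected as a Borel function of $K$.

**Lemma 3:** *The $\mu$-Kreĭn kernels form the Borel linear space $\mathcal E=\bigcap_{m\ge1}\bigcup_{M\ge1}\mathcal E_{2^{-m},M}$.*

**Proof:** If $K$ is $\mu$-Kreĭn, the closures of the sets $\{x:K_+(x,x)+K_-(x,x)\le M\}$ increase to a set of full measure. Thus $K\in\mathcal E$ by Lemma 1(i). The converse follows from Lemma 1(ii), Lemma 2 and Lemma 1(iii), in that order. Linearity is immediate from the definition of a $\mu$-Kreĭn kernel. ■

### A.2 Proof of Proposition 1

**The first inequality.** Fix a basis and weights for which the sum in Eq. (2) has a finite value $\Sigma$. Write $T_{ij}=\langle e_i,Te_j\rangle$, and define

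$$b=(\sqrt{\rho_j}\,e_j)_j,\qquad a=\Big(\sum_i\frac{\sqrt{\rho_j}\,T_{ij}}{\rho_i+\rho_j}\,e_i\Big)_j.\tag{4}$$

In $L_2(\lambda;\ell_2)$ we have $\|b\|^2\le1$ and, by symmetry in $i,j$, $\mathbb E\|a\|^2=\Sigma/4$. View $a$ and $b$ as Hilbert–Schmidt operators from $\ell_2$ to $L_2(\lambda)$. Comparing matrix entries gives $T=ab^*+ba^*$, which is Eq. (1) for the kernel of $T$. Hence $\mathbb E\|T\|_1\le\Sigma^{1/2}$.

**Test operators.** Let $(g_k)$ be an orthonormal basis of the Gaussian space generated by $T$. Consider all $Z=\sum_kg_kz_k$ with self-adjoint $z_k$ and $\mathbb E\|Z\|_2^2<\infty$. Put

$$N=\sup\{\mathbb E\,\mathrm{tr}(ZT):\mathbb EZ^2\preceq\mathrm{Id}\}.$$

We show that $N\le6\,\mathbb E\|1_AT1_A\|_1$. We follow the truncation and iteration of Haagerup and Musat (2007), and add control of the deletions.

Let $C=\mathbb EZ^2=\sum_kz_k^2\preceq\mathrm{Id}$. Wick's formula and the Cauchy–Schwarz inequality give

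$$\mathbb E\|Z^2v\|^2=\|Cv\|^2+\sum_{k,l}\|z_kz_lv\|^2+\sum_{k,l}\langle z_kz_lv,z_lz_kv\rangle\le3\langle v,Cv\rangle.$$

Let $\widehat Z$ be $Z$ with its eigenvalues clamped to $[-3,3]$. Clamping moves a real number $t$ by at most $t^2/12$. Therefore

$$\mathbb E\|(Z-\widehat Z)v\|^2\le\tfrac1{48}\langle v,Cv\rangle.\tag{5}$$

Let $B$ be the complement of $A$. For almost every $x$, the variable $(Zv)(x)$ is centred Gaussian. Applying the Cauchy–Schwarz inequality separately at each $x$ gives

$$\mathbb E\|1_BZv\|^2=\int\mathbb E\big[1_B(x)(Zv)(x)^2\big]\,d\lambda\le\sqrt{0.003}\,\langle v,Cv\rangle.\tag{6}$$

No independence between $B$ and $Z$ is used here. Since $\|\widehat Z\|\le3$, we also have

$$\mathbb E\|\widehat Z1_Bv\|^2\le0.009\,\|v\|^2.\tag{7}$$

Set $Y=1_A\widehat Z1_A$. Then

$$Z-Y=1_A(Z-\widehat Z)+1_BZ+1_A\widehat Z1_B.$$

By Eqs. (5)–(7),

$$\big(\mathbb E\|(Z-Y)v\|^2\big)^{1/2}\le(0.145+0.235+0.095)\|v\|\le\tfrac12\|v\|.$$

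Next, sum Eqs. (5) and (6) over an orthonormal basis. Since $\widehat Z^2\preceq Z^2$, we have $\|\widehat Z1_B\|_2\le\|1_BZ\|_2$. Hence

$$\big(\mathbb E\|Z-Y\|_2^2\big)^{1/2}\le\tfrac23\big(\mathbb E\|Z\|_2^2\big)^{1/2}.$$

Let $Z'=\sum_kg_k\,\mathbb E[g_k(Z-Y)]$. This is a test operator, and by Bessel's inequality it inherits both bounds on $Z-Y$. As $T$ is linear in $(g_k)$,

$$\mathbb E\,\mathrm{tr}(ZT)=\mathbb E\,\mathrm{tr}(YT)+\mathbb E\,\mathrm{tr}(Z'T)\le3\,\mathbb E\|1_AT1_A\|_1+\mathbb E\,\mathrm{tr}(Z'T).$$

Apply the same step to $2Z'$, divide by two, and continue. The remainders tend to zero in mean square Hilbert–Schmidt norm. The other terms sum to $6\,\mathbb E\|1_AT1_A\|_1$, as required.

**Duality.** It remains to show that $I(T)\le N^2$ when $N<\infty$. For compact self-adjoint $C$, put

$$f(C)=\sup\{2\,\mathbb E\,\mathrm{tr}(ZT):\mathbb EZ^2\preceq C\},\qquad\sup\emptyset=-\infty.$$

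The function $f$ is concave, and $f(C)\le2N\|C\|^{1/2}\le N(1+\|C\|)$. By the Hahn–Banach theorem, there are a number $c$ and a self-adjoint trace class operator $\rho$ with

$$f(C)\le c+\mathrm{tr}(\rho C)\le N(1+\|C\|)\quad\text{for all }C.$$

Thus $c\le N$ and $\|\rho\|_1\le N$. Also $\rho\succeq0$, because $f\ge0$ on the positive cone.

Work in an eigenbasis of $\rho$. Increase its eigenvalues to positive numbers $\rho_i$ with sum at most $N+\delta$. For every test operator,

$$2\,\mathbb E\sum_{i,j}Z_{ij}T_{ij}-\mathbb E\sum_{i,j}\frac{\rho_i+\rho_j}2Z_{ij}^2\le N.$$

Take $Z_{ij}=2T_{ij}/(\rho_i+\rho_j)$ on finite principal blocks. This gives $\sum_{i,j}2\,\mathbb ET_{ij}^2/(\rho_i+\rho_j)\le N$. Normalising the weights and letting $\delta\to0$ proves $I(T)\le N^2$. ■

**Proof of Corollary 1:** Use counting measure, $T=\mathbf V^{-1/2}\mathbf K\mathbf V^{-1/2}$ and $A=\{i:2\mathbf P_{ii}-\mathbf K_{ii}\le v_i\}$. The decomposition $\mathbf K=\mathbf P-(\mathbf P-\mathbf K)$ gives $\|1_AT1_A\|_1\le n$. As $T$ is centred, $\mathbb E\,\mathrm{tr}\,T_+=\frac12\mathbb E\|T\|_1\le3n$. ■

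### A.3 Proof of Theorem 1

**(a) implies (b).** By Lemma 3 and the zero–one law, $K\in\mathcal E$ almost surely. Put $\eta_m=10^{-3}2^{-m-1}$. Choose $M_m\ge1$ with $\mathbb P(K\in\mathcal E_{\eta_m,M_m})\ge1-\eta_m$. On this event, select a witnessing set $A_m$ measurably, and otherwise let $A_m$ be empty. Then $\mathbb E\mu(\mathcal X\setminus A_m)\le2\eta_m$. By Markov's inequality, the deterministic set

$$D_m=\{x:\mathbb P(x\notin A_m)\le10^{-3}\}$$

has measure at least $1-2^{-m}$. Apply Proposition 1 on $L_2(\mu|_{D_m})$, together with Lemma 1(ii):

$$\mathbb E\|1_{D_m}T_K^\mu1_{D_m}\|_1\le I(1_{D_m}T_K^\mu1_{D_m})^{1/2}\le6M_m.\tag{8}$$

Lemma 2 now gives (b).

**The other implications.** Proposition 1 with $A=\mathcal X$ shows that (b) implies (c). Eq. (4) shows that (c) implies (d). Lemma 1(iii) shows that (d) implies (e), and (e) trivially implies (a).

**Gram matrices.** Under (d), the sample points almost surely lie in the set on which Eq. (1) holds. The Gram matrices of $K_+$ are then repairs. Their diagonals are tight by the law of large numbers.

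For the converse, suppose that for infinitely many $n$ some repair has at least $\gamma n$ diagonal entries at most $M$. The corresponding sample points form sets $A_n$ with $\|K\|_{A_n}\le2M+\|K\|_\infty$. Let $A$ be a Hausdorff limit point of these sets. Lemma 1(i) and the almost sure weak convergence of empirical measures give

$$\mu(A)\ge\gamma,\qquad\|K\|_A\le2M+\|K\|_\infty.\tag{9}$$

If this happened for $\gamma$ arbitrarily close to one, then $K$ would lie in $\mathcal E$. That event has probability zero when (a) fails. ■

### A.4 Proof of Theorem 2

Sufficiency follows from Lemma 1(iii). For necessity, let $Q$ be a positive trace class operator on $\mathcal H_\kappa$, and let $K_Q$ be the centred Gaussian element with covariance $Q$. Write $I(D,Q)=I(1_DT^\mu_{K_Q}1_D)$, computed on $L_2(\mu|_D)$. By Eq. (2), this is an infimum of nonnegative linear functions of $Q$. It is therefore concave, homogeneous and nondecreasing in $Q$. Fix a small $\eta>0$, and call $D$ *large* if $\mu(D)\ge1-\eta$.

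**A uniform bound.** There is $M$ such that every $Q$ with $\mathrm{tr}\,Q\le1$ admits a large $D$ with $I(D,Q)\le M$. Otherwise, choose $Q_m$ of trace at most one with $I(D,Q_m)\ge4^m$ for all large $D$. Then $Q=\sum_m2^{-m}Q_m$ has $I(D,Q)=\infty$ for all large $D$. This contradicts Eq. (8), because every draw of $K_Q$ is $\mu$-Kreĭn.

**Finite-dimensional subspaces.** Let $E\subseteq\mathcal H_\kappa$ be finite-dimensional. For positive $Q$ on $E$ with trace at most one, put

$$f(D,Q)=I(D,Q+\mathrm{Id}_E/\dim E).$$

Every such $Q$ admits a large $D$ with $f(D,Q)\le2M$. For that $D$, the function $f(D,\cdot)$ is finite and concave on a neighbourhood of the set of admissible $Q$, and hence continuous. The minimax theorem gives a random large set $D$, taking finitely many values, with $\mathbb Ef(D,Q)\le3M$ for all admissible $Q$.

Let $D_E=\{x:\mathbb P(x\notin D)\le10^{-3}\}$, so that $\mu(D_E)\ge1-10^3\eta$. Take $h$ in the unit ball of $E$, and a standard normal $g$ independent of $D$. Proposition 1, applied to $gT^\mu_h$ on $D_E$, gives

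$$\mathbb E|g|\;\|1_{D_E}T^\mu_h1_{D_E}\|_1\le6\,\mathbb E\,I(D,h\otimes h)^{1/2}\le6\sqrt{3M}.$$

Thus $\|1_{D_E}T^\mu_h1_{D_E}\|_1\le14\sqrt M$.

**The limit.** Let $E$ run through an increasing sequence with dense union. Along a subsequence, $1_{D_E}$ converges weakly to a function $u$ with $0\le u\le1$ and $\int u\,d\mu\ge1-10^3\eta$. Since $T^\mu_h$ is compact, $1_{D_E}T^\mu_h1_{D_E}\to uT^\mu_hu$ in the weak operator topology. Lower semicontinuity and density give $\|uT^\mu_hu\|_1\le14\sqrt M$ on the whole unit ball of $\mathcal H_\kappa$.

The set $\{u\ge\frac12\}$ has measure at least $1-2\cdot10^3\eta$, and compressions to it have trace norm at most $56\sqrt M$. As $\eta$ was arbitrary, Lemma 2 completes the proof. ■

### A.5 Proof of Theorem 3

Realise $G=\sqrt2\,\mathrm{Re}\,\Gamma$, where

$$\Gamma(x,y)=\int e^{2\pi i(\xi\cdot x+\zeta\cdot y)}\,dW(\xi,\zeta)$$

and $W$ is a circular complex Gaussian random measure with control measure $S$. We write $|A|$ for Lebesgue measure.

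#### A.5.1 Part (ii)

Suppose that, with positive probability, some closed set $A$ has $|A|>0$ and $\|K\|_A<\infty$. We deduce Eq. (3). This proves (ii): a kernel that is Kreĭn on a set of positive outer measure admits such an $A$, as in Lemma 3, and the statement about repairs then follows from Eq. (9).

**A deterministic set.** By the Lebesgue density theorem, there is a fixed dyadic cube $J$ for which the following event has positive probability: some closed $A\subseteq J$ has $|A|\ge(1-10^{-4})|J|$ and $\|K\|_A<\infty$. This event is Borel, by the argument preceding Lemma 3.

Every Cameron–Martin function of $K$ has the form

$$h(x,y)=\mathrm{Re}\int\phi\,\big(e^{2\pi i(\xi\cdot x+\zeta\cdot y)}+e^{2\pi i(\xi\cdot y+\zeta\cdot x)}\big)\,dS,\qquad\phi\in L_2(S).$$

This is an instance of Eq. (1) with bounded factors, so $\|h\|_{\mathcal X}<\infty$. The event is therefore invariant under Cameron–Martin translations, and has probability one.

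Choose $M$ so that a witness with $\|K\|_A\le M$ exists with probability at least $1-10^{-4}$. Select it measurably, using the empty set otherwise. The set $D=\{x\in J:\mathbb P(x\notin A)\le10^{-3}\}$ has $|D|\ge0.8|J|$. By Lemma 1(ii), Proposition 1 and Eq. (4), Eq. (1) holds almost everywhere on $D\times D$. Here $b\in L_2(D;\ell_2)$ is deterministic and $\mathbb E\|a\|_{L_2}^2<\infty$.

**The weights.** Put $\hat b(\zeta)=\int_Db(y)e^{-2\pi i\zeta\cdot y}\,dy$. Expand $e^{-2\pi i(\zeta-j)\cdot y}$ in its Taylor series, and apply Parseval's identity to each function $y^\alpha b(y)$. This gives

$$\Big(\sum_j\sup_{Q_j}\|\hat b\|^2\Big)^{1/2}\le e^{\pi d}\|b\|_{L_2}.$$

Hence $\rho_j=2^{-|j|}+\sup_{Q_j}\|\hat b\|^2$ is summable.

Let $z=1/(\rho_j+\rho_k)$ on $Q_j\times Q_k$ for $|j|,|k|\le n$, and let $z=0$ elsewhere. Define $Z(x,y)=\int z\,e^{2\pi i(\xi\cdot x+\zeta\cdot y)}\,dW$. A direct computation gives

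$$\mathbb E\iint_{D\times D}\overline ZK=\frac1{\sqrt2}\int z\,\big(|D|^2+|\widehat{1_D}(\xi-\zeta)|^2\big)\,dS\ge\frac{|D|^2}{\sqrt2}\int z\,dS.$$

On the other hand, Eq. (1) and the Cauchy–Schwarz inequality bound the left side by

$$\big(|D|\,\mathbb E\|a\|_{L_2}^2\big)^{1/2}\Big[\Big(\int z^2\|\hat b(\zeta)\|^2dS\Big)^{1/2}+\Big(\int z^2\|\hat b(\xi)\|^2dS\Big)^{1/2}\Big].$$

Each integral in the bracket is at most $\int z\,dS$. Thus $\int z\,dS$ is bounded independently of $n$, which is Eq. (3). ■

#### A.5.2 Part (i)

The frequency decomposition below follows the theory of random Fourier series (Marcus and Pisier, 1981). Lemma 4 is related to Fernique's estimate for vector-valued stationary processes (Ledoux and Talagrand, 1991, Chapter 13). We give a direct proof.

Let $V$ be the space of functions $F(x,y)=\sum_la_l(x)b_l(y)$ with continuous $a,b:\mathcal X\to\ell_2(\mathbb C)$. Put

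$$\|F\|_V=\inf\;\sup_x\|a(x)\|\,\sup_y\|b(y)\|.$$

Concatenating representations shows that $V$ is a Banach space. Its norm dominates the uniform norm. It suffices to find a version of $\Gamma$ in $V$, since $K$ then satisfies Eq. (1) with continuous factors.

Let $\Omega_1$ be the union of the cells $Q_j\times Q_k$ with $\rho_j\ge\rho_k$. We treat the frequencies in $\Omega_1$. The remaining frequencies are treated in the same way with $x$ and $y$ exchanged. For a Borel set $B$ of frequencies, let $\Gamma_B$ be the integral over $B$, and put

$$R(B)=\sum_jS\big(B\cap(Q_j\times\mathbb R^d)\big)^{1/2}.$$

Eq. (3) and the Cauchy–Schwarz inequality give $R(\Omega_1)<\infty$.

Apply the entropy theorem to $y\mapsto G(0,y)$. At level $n$, one covering ball meets $\mathcal X$ in volume at least $2^{-2^n}$. Translate this intersection so that the centre is at the origin, and let $m_n$ be the uniform distribution on it. Then $m_n$ is supported in $[-1,1]^d$ and has density at most $2^{2^n}$. Writing $\check m_n(\zeta)=\int e^{2\pi i\zeta\cdot h}\,dm_n(h)$, we have

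$$\int2\big(1-\mathrm{Re}\,\check m_n(\zeta)\big)\,dS\le\varepsilon_n^2.$$

Let $\Lambda_n$, for $n\ge0$, consist of those $\zeta$ for which $n$ is the first index with $|\check m_n(\zeta)|\ge\frac12$. Then $S(\mathbb R^d\times\Lambda_n)\le\varepsilon_{n-1}^2$ for $n\ge1$, and these sets exhaust $S$. Consequently

$$H(B)=\sum_n2^{n/2}S\big(B\cap(\mathbb R^d\times\Lambda_n)\big)^{1/2}$$

is finite for every $B$.

**Lemma 4:** *If $B$ is bounded and contained in $\mathbb R^d\times\bigcup_{n\le N}\Lambda_n$, then $\mathbb E\|\Gamma_B\|_V\le C_d\,(R(B)+H(B))$.*

**Proof:** All processes in this proof have bounded spectra, and we use their smooth versions. Taylor expansion in $\xi-j$ gives

$$\Gamma_B(x,y)=\sum_\alpha\frac{(\pi ix)^\alpha}{\alpha!}\sum_je^{2\pi ij\cdot x}U_{j,\alpha}(y),$$

where

$$U_{j,\alpha}(y)=\int_{B\cap(Q_j\times\mathbb R^d)}(2(\xi-j))^\alpha e^{2\pi i\zeta\cdot y}\,dW.$$

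Since $\sum_\alpha\pi^{|\alpha|}/\alpha!=e^{\pi d}$, it suffices to bound the inner sum uniformly in $\alpha$. We drop $\alpha$ from the notation. For any positive weights $\beta_j$,

$$\Big\|\sum_je^{2\pi ij\cdot x}U_j(y)\Big\|_V^2\le\Big(\sum_j\beta_j\Big)\sup_y\sum_j\frac{|U_j(y)|^2}{\beta_j}.\tag{10}$$

Define $U_{j,n}$ by restricting the integral for $U_j$ to $\zeta\in\Lambda_n$ and dividing its integrand by $\check m_n(\zeta)$. Then

$$U_j(y)=\sum_{n\le N}\int U_{j,n}(y+h)\,dm_n(h).\tag{11}$$

The processes $U_{j,n}$ are independent and circular. Their variances are constant, and satisfy $\sigma_{j,n}^2\le4S(B\cap(Q_j\times\Lambda_n))$. Put

$$r_j^2=\sum_n\sigma_{j,n}^2,\qquad s_n^2=\sum_j\sigma_{j,n}^2,\qquad L=\sum_jr_j+\sum_n2^{n/2}s_n.$$

Then $L\le2R(B)+2H(B)$. Indices with $r_j=0$ or $s_n=0$ contribute nothing and are omitted. Set

$$\theta_n=\frac{2^{n/2}}{s_n},\qquad\beta_{j,n}=r_j+\sum_{l\le n}\theta_l\sigma_{j,l}^2,$$

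so that $\sum_j\beta_{j,N}=L$. For $t=(t_0,\dots,t_N)$, put $q_{-1}=0$ and

$$q_n(t)=\sum_j\frac1{\beta_{j,n}}\Big|\sum_{l\le n}U_{j,l}(t_l)\Big|^2.$$

For a circular complex Gaussian $g$ of variance $\sigma^2$, $u\in\mathbb C$ and $\beta,\theta>0$,

$$\mathbb E\exp\frac{\theta|u+g|^2}{\beta+\theta\sigma^2}=\Big(1+\frac{\theta\sigma^2}\beta\Big)\exp\frac{\theta|u|^2}\beta.$$

Condition on the levels below $n$, and apply this identity in each coordinate $j$. For each fixed $t$ we obtain

$$\mathbb E\,e^{\theta_n(q_n(t)-q_{n-1}(t))}\le e^{\theta_nc_n},\qquad c_n=\sum_j\frac{\sigma_{j,n}^2}{r_j}.\tag{12}$$

Let $\pi_y$ be the law of $(y+h_0,\dots,y+h_N)$, with independent $h_l\sim m_l$. Let $\lambda_n$ be the uniform distribution on $([-1,2]^d)^{n+1}$. For $y\in\mathcal X$, the first $n+1$ coordinates of $\pi_y$ have density at most $\prod_{l\le n}3^d2^{2^l}\le e^{C_d2^n}$ relative to $\lambda_n$. Jensen's inequality therefore gives, simultaneously for all $y$,

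$$\int(q_n-q_{n-1})\,d\pi_y\le\frac1{\theta_n}\Big(C_d2^n+\log\int e^{\theta_n(q_n-q_{n-1})}\,d\lambda_n\Big).$$

The right side does not depend on $y$. By Eq. (12), its expectation is at most $C_d2^{n/2}s_n+c_n$.

By Eq. (11) and convexity, $\sum_j|U_j(y)|^2/\beta_{j,N}\le\int q_N\,d\pi_y$. Summing over $n$, and using $\sum_nc_n=\sum_jr_j$, yields

$$\mathbb E\sup_y\sum_j\frac{|U_j(y)|^2}{\beta_{j,N}}\le(C_d+1)L.$$

Eq. (10) with $\beta_j=\beta_{j,N}$ proves the lemma. ■

Finally, exhaust $\Omega_1$, up to an $S$-null set, by increasing sets $B_m$ of the kind allowed in Lemma 4, with $B_0=\emptyset$. By dominated convergence, $R(\Omega_1\setminus B_m)+H(\Omega_1\setminus B_m)\to0$. Pass to a subsequence along which these numbers are summable. Lemma 4 then shows that $\sum_m\Gamma_{B_{m+1}\setminus B_m}$ converges absolutely in $V$, almost surely. Its sum is a version of $\Gamma_{\Omega_1}$.

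The complementary frequencies are handled symmetrically, so $\Gamma$ has a version in $V$. The resulting continuous decomposition agrees with $K$ almost surely on a countable dense set, and hence everywhere. ■
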